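# Rare Components and the Order of Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walther's bikernel procedure detects mixing by checking the Pólya frequency condition of order two, and he asked how much could be gained from higher orders. We answer this for a rare component of weight $n^{-\beta}$, $0<\beta<1$, requiring validity for all component densities of order $m$. For two standard normal components at distance $\sqrt{2r\log n}$, the cut-off is $r=(1-\sqrt{1-\beta})^2$ whenever $2\le m=o(\log n)$, and the bikernel procedure attains it. If $m/\log n\to\infty$, the cut-off is the Ingster–Donoho–Jin boundary, as if the component density were known. For $\beta>1/2$ the same cut-offs hold for a rare component added to $k$ fixed, well separated normal components. For two logistic components at distance $r\log n$ and fixed $m$, the cut-off is $\max(\beta/m,2\beta-1)$.

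**Keywords:** mixture complexity, Pólya frequency function, sparse mixture, detection boundary.

## 1 Introduction

A recurring task in cluster analysis is to establish that a small subpopulation exists when the shape of the main population is unknown. We consider it for the location mixture

$$f(x)=\sum_{i=1}^k w_i\,g(x-\tau_i),\qquad g\in PF_m. \tag{1}$$

Here $PF_m$, $2\le m\le\infty$, is the class of densities $g$ for which the kernel $g(x-y)$ has nonnegative minors of all orders up to $m$. The classes decrease in $m$, and $PF_2$ consists of the log-concave densities. We write $\mathcal M_{k,m}$ for the set of mixtures (1) with at most $k$ components. Inference on $k$ takes the form of lower confidence bounds, see [7]. Identifiability for $m=\infty$ is proved in [4].

Tests of log-concavity were used to detect mixing in [17]. In [18], Walther obtains lower confidence bounds for $k$ in the model $PF_\infty$ by counting upcrossings of a combination of two kernel estimates. Such upcrossings are absent at the population level exactly when $f\in PF_2$. His Remark 2 leaves open what would be gained by checking the conditions of higher order.

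We study this question for a component of weight $p=n^{-\beta}$, $0<\beta<1$, shifted by $t$. If $g$ is known to be standard normal and $t=\sqrt{2r\log n}$, then detection is possible above, and impossible below, the cut-off $r=\rho^*(\beta)$ of [10, 8]. A test based on the sample maximum has the cut-off $\rho(\beta)\ge\rho^*(\beta)$. These are

$$\rho(\beta)=(1-\sqrt{1-\beta})^2,\qquad 
\rho^*(\beta)=\begin{cases}(\beta-1/2)^+,&\beta\le3/4,\\ \rho(\beta),&\beta>3/4.\end{cases}$$

General known null distributions are treated in [6]. The boundary $\rho^*$ is also attainable with an unknown null mean [12], and with a null that is only assumed symmetric about zero [2]. Estimation of a log-concave background is studied in [1]. None of these works determines a cut-off for (1), where neither a center nor a symmetry is available.

For one component against two we obtain the following cut-offs. In each row the procedure has to be valid for all of $PF_m$.

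| True $g$ | Shift $t$ | Order | Cut-off for $r$ |
|---|---|---|---|
| normal | $\sqrt{2r\log n}$ | $2\le m=o(\log n)$ | $\rho(\beta)$ |
| normal | $\sqrt{2r\log n}$ | $m/\log n\to\infty$, or $m=\infty$ | $\rho^*(\beta)$ |
| logistic | $r\log n$ | fixed $2\le m\le\infty$ | $\max(\beta/m,\,2\beta-1)$ |

Thus for normal components no refinement of fixed order lowers the cut-off of the bikernel procedure. In Walther's own model $PF_\infty$, however, it can be lowered for every $\beta<3/4$.

Section 2 states these results, with extensions to $k$ normal components and to other densities with exponential tails. Section 3 compares them with the bikernel procedure. Most proofs are given in section 4.

## 2 Cut-offs for a rare component

Write $L=\log n$, $b=\sqrt{2L}$, $D=d/dx$ and $\bar F=1-F$. Let $\varphi$ be the standard normal density, $\varphi_h=\varphi(\cdot/h)/h$, and let $M_g(s)=\int e^{sx}g(x)\,dx$, with the same notation for measures. We use three classical facts.

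* $PF_m$ is closed under convolution [11].
* If $g\in PF_m$ and a continuous function $K$ of polynomial growth has at most $m-1$ sign changes, then $K\star g$ has no more sign changes than $K$ [11, ch. 5].
* A density $g$ is in $PF_\infty$ if and only if, for real $\sigma,a,\zeta_i$ with $0<\sigma^2+\sum\zeta_i^{-2}<\infty$, it satisfies (see [15])

$$1/M_g(s)=e^{-\sigma^2s^2/2+as}\prod_i(1-s/\zeta_i)e^{s/\zeta_i}. \tag{2}$$

Call a sequence $f_n$ *indistinguishable from* $\mathcal M_{k,m}$ if there are $\tilde f_n\in\mathcal M_{k,m}$ such that the total variation distance between samples of size $n$ from $f_n$ and from $\tilde f_n$ tends to zero. The order $m$ may depend on $n$. In that case, for every statistic $\hat k$,

$$\limsup_n P_{f_n}(\hat k>k)\le\limsup_n\sup_{f\in\mathcal M_{k,m}}P_f(\hat k>k).$$

For the positive results we apply the neighborhood method of [7] to a band of the kind used in [5, 13]. Let

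$$d(F,G)=\sup_x\max\Big(\big|\sqrt{F(x)}-\sqrt{G(x)}\big|,\ \big|\sqrt{\bar F(x)}-\sqrt{\bar G(x)}\big|\Big).$$

The empirical distribution function $\hat F$ of a sample from a continuous $F$ satisfies

$$P\big(d(\hat F,F)>z\big)\le2ne^{-nz^2}. \tag{3}$$

This follows from Chernoff's bound at each order statistic, since the Kullback–Leibler divergence of two Bernoulli laws dominates both squared differences in $d$. Let $\hat k_m$ be the least $j$ such that some member of $\mathcal M_{j,m}$ is within distance $\sqrt{\log(2n/\alpha)/n}$ of $\hat F$. By (3), $P_f(\hat k_m>k)\le\alpha$ for all $n$, $k$ and $f\in\mathcal M_{k,m}$.

Now fix a probability measure $\mu$ with atoms $\tau_1<\dots<\tau_k=0$ and weights $w_i>0$. For fixed $\beta\in(0,1)$ and $r>0$ put

$$f^0=\varphi\star\mu,\qquad f_n=(1-p)f^0+p\,\varphi(\cdot-t),\qquad p=n^{-\beta},\quad t=\sqrt r\,b. \tag{4}$$

**Theorem 1** *In (4) let $r<\rho(\beta)$, so that $\theta:=\beta+r-2\sqrt r\in(0,1)$. If $k\ge2$, assume also that $\beta>1/2$. If $2\le m\le\theta^2L/200$, then $f_n$ is indistinguishable from $\mathcal M_{k,m}$.*

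**Proof of theorem 1:** We move the rare component into the component density, and cut it off beyond the range of the data.

Write $\mu=w_k\delta_0+\mu'$. The locally finite signed measure $w_k^{-1}\sum_{l\ge0}(-\mu'/w_k)^{\star l}$ is a convolution inverse of $\mu$. Shift it by $t$ and let $\nu$ be its restriction to $[0,t]$. Only $O(t)$ terms contribute, so the total variation of $\nu$ is at most $e^{O(t)}=n^{o(1)}$. Moreover $\mu\star\nu=\delta_t+\nu'$, where $\nu'$ is carried by $[\tau_1,0]$ and has total variation at most $n^{o(1)}$. For $k=1$ we have $\nu=\delta_t$ and $\nu'=0$.

Let $\chi$ be the convolution of $1_{(-\infty,b]}$ with $2m$ uniform densities on $[0,\theta b/(8m)]$, a standard construction [9, §1.3]. Then $\chi=1$ to the left of $b$ and $\chi=0$ to the right of $(1+\theta/4)b$. Also $\chi\in C^{2m-2}$, with $|\chi^{(j)}|\le(16m/(\theta b))^j\le b^j$. Set

$$g^*=\varphi\,(1+u),\qquad u(x)=\frac{p}{1-p}\,\chi(x)\int e^{yx-y^2/2}\,\nu(dy).$$

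For $0\le y\le t$ and $x\le(1+\theta/4)b$ we have $pe^{yx-y^2/2}\le n^{-\theta/2}$. Since $t\le b$, Leibniz' rule gives

$$\|u^{(j)}\|_\infty\le n^{-\theta/2+o(1)}(2b)^j\qquad\text{uniformly in }j\le2m-2.$$

By lemma 1 in section 4, $g^*$ is a multiple of a $PF_m$ density if

$$H_q(g^*)(x):=\det\big((-1)^jg^{*(i+j)}(x)\big)_{0\le i,j<q}>0$$

for all $x$ and $q\le m$. Now $g^*(x+y-z)$ equals $\varphi(x)e^{yz}(1+u(x+y-z))$ times a function of $y$ and a function of $z$, both equal to one at zero. These two factors act unitriangularly on the matrix of mixed derivatives at $y=z=0$. Hence $H_q(g^*)(x)$ is a positive multiple of $\det(I+E)$, where

$$E_{ij}=\sum_{l\le\min(i,j)}\frac{(-1)^{j-l}\sqrt{i!\,j!}}{l!\,(i-l)!\,(j-l)!}\,u^{(i+j-2l)}(x).$$

Using $i!/l!\le m^{i-l}$ and $4b\sqrt m\le0.4\,\theta L$, we get

$$|E_{ij}|\le n^{-\theta/2+o(1)}e^{4b\sqrt m}\le n^{-\theta/10+o(1)}.$$

So the operator norm of $E$ tends to zero uniformly, and the determinants are positive.

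Finally, $f^*:=(1-p)\,g^*\star\mu=f_n+e_1+e_2$, where

$$e_1=p\,\varphi\star\nu',\qquad e_2=-p\,\mu\star\big((1-\chi)(\varphi\star\nu)\big).$$

Comparing both $f^*$ and $f_n$ with $(f_n+e_1)^+$ shows that

$$\int\big(\sqrt{f^*}-\sqrt{f_n}\big)^2\le2\int e_1^2/f_n+2\int|e_2|. \tag{5}$$

The first integral on the right vanishes for $k=1$. Otherwise it is at most $n^{-2\beta+o(1)}$, because $f_n\ge(1-p)w_k\varphi$. The second is at most $n^{o(1)}pe^{-(b-t)^2/2}=n^{-1-\theta+o(1)}$. Normalizing $f^*$ at most doubles the Hellinger distance, whose square is therefore $o(1/n)$. □

To certify $k+1$ components, the first $k$ must be needed. We therefore assume

$$f^0\notin\mathcal M_{k-1,2}. \tag{A}$$

This is void for $k=1$, and for $k=2$ it says that $f^0$ is not log-concave. It holds whenever $\varphi(\Delta/2)<\varphi(0)\min_iw_i/k$, where $\Delta$ is the smallest gap between the atoms. Indeed, one of $k-1$ unimodal summands would otherwise be at least $\varphi(0)\min_iw_i/k$ at two atoms, and hence at a midpoint between neighboring atoms, where $f^0\le\varphi(\Delta/2)$.

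**Theorem 2** *Let $f_n$ be given by (4), and assume (A).*

*(1) If $r>\rho(\beta)$ and $m\ge2$, then $P_{f_n}(\hat k_m>k)\to1$.*

*(2) If $r>\rho^*(\beta)$ and $33\,re^{\beta/r}L\le m\le\infty$, then $P_{f_n}(\hat k_m>k)\to1$.*

*(3) If $r<\rho^*(\beta)$, then $f_n$ is indistinguishable from $\mathcal M_{k,\infty}$.*

Part (3) is the known lower bound of [10], adapted to $k$ components.

The idea of part (2) is easiest to see for $k=1$ and $m=\infty$. By (2), the cumulants of order $j\ge3$ of a $PF_\infty$ density are $(j-1)!\sum_i\zeta_i^{-j}$ with real $\zeta_i$. A very small fourth cumulant thus restrains all the higher ones. The rare component contributes about $pt^j$ to the $j$th cumulant. This is very small for $j=4$, yet exceeds the sampling error at $j\approx t^2$ if $r>\beta-1/2$.

For finite $m$ there is no representation (2). Its role is taken by the next result.

**Proposition 1** *Let $m/L\to\kappa\in(0,\infty)$ and $\eta>0$. Let $g=g_n\in PF_m$ be such that $N(s)=e^{-s^2/2}M_g(s)$ equals $1+O(n^{-\eta})$ uniformly on $|s|\le1$. Write $\log N(s)=\sum_{j\ge1}c_js^j$. Then*

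$$\sum_{j\le m}|c_j|\,(\sqrt m/11)^j\to0.$$

With an exponential tail the picture changes, and each single order can matter.

**Theorem 3** *Let $g\in PF_\infty$ be such that $1/M_g$ has infinitely many positive zeros $\lambda_1<\lambda_2<\cdots$, all simple. Let*

$$f_n=(1-p)g+p\,g(\cdot-t),\qquad p=n^{-\beta},\quad t=rL, \tag{6}$$

*with fixed $\beta\in(0,1)$ and $r>0$. Fix $2\le m\le\infty$, let $\lambda_\infty=\infty$, and put*

$$\rho_m(\beta)=\max\Big(\frac{\beta}{\lambda_m},\ \frac{2\beta-1}{\lambda_1}\Big).$$

*If $r<\rho_m(\beta)$, then $f_n$ is indistinguishable from $\mathcal M_{1,m}$. If $r>\rho_m(\beta)$, then $P_{f_n}(\hat k_m>1)\to1$.*

Examples are the logistic density, with $M_g(s)=\pi s/\sin\pi s$, and the Gumbel density, with $M_g(s)=\Gamma(1-s)$. Both have $\lambda_j=j$. For $\beta\le1/2$, passing from order two to order $m$ thus divides the required separation by $m/2$.

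**Remarks:**

1. For $k=1$ and $\rho^*(\beta)<r<\rho(\beta)$, theorems 1 and 2 show that the order needed to detect the component lies between two constant multiples of $\log n$. The constants do not match, and we do not determine the cut-off for general $m\sim\kappa\log n$.

2. The bound $\hat k_m$ requires no knowledge of $g$, $\mu$, $\beta$ or $r$, and is invariant under changes of location and scale. We do not address its computation.

## 3 Comparison with the bikernel approach

Let $\hat f_h$ be the Gaussian kernel estimate. In terms of $c=\lambda/((1-|\lambda|)h)\in\mathbf R$, the statistic of [18] and its critical band are

$$\hat s_{h,c}=\frac{2\pi^{1/4}h}{\sqrt{1+2c^2h^2}}\,(D+c)\hat f_h,\qquad 
\pm\Big(q_\alpha+\sqrt{2\log^+\frac1{h\hat f_h}}\Big)\sqrt{\frac{\hat f_h}{nh}}. \tag{7}$$

The procedure reports one plus the largest number of upcrossings of the band by a single $\hat s_{h,c}$. We let $c$ range over $\mathbf R$ and $h$ over $[h_n,h_0]$ with $h_n\to0$, and allow any bounded $q_\alpha\ge0$.

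A rare normal component creates a convex stretch in $\log f_n$ where it overtakes the rest of the mixture. This stretch lies within the range of the data if $r>\rho(\beta)$, so the procedure should then find it. But if $r<\beta$, the stretch produces an upcrossing only for large $c$, whereas the fixed components produce theirs for bounded $c$. The two kinds of evidence are then never added. The next theorem makes both points precise.

**Theorem 4** *(1) The bikernel procedure reports at least two components with probability tending to one in model (4) with $k=1$ and $r>\rho(\beta)$, and in model (6) with $r>\rho_2(\beta)$.*

*(2) In model (4) let $k\ge2$ and $r<\beta$. For all large $n$, none of the functions $(D+c)(\varphi_h\star f_n)$, $h>0$, $c\in\mathbf R$, has more than $k-1$ upcrossings through zero.*

Below the cut-offs in part (1), theorems 1 and 3 show that the power of the procedure is asymptotically at most its size over $PF_2$. That size can be held at $\alpha$ for every $n$. To do so, report an upcrossing between two points only if all distributions in the band defining $\hat k_m$ exhibit it. Lemma 2 shows that part (1) holds for this calibration as well.

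As an example take $\beta=0.6$, and let $f^0$ be a bimodal mixture of two normal densities. The third component cannot be counted by upcrossings for $r<0.6$, even without sampling error. The best procedures valid at a fixed order $m$ have the cut-off $\rho(0.6)\approx0.135$. In the model $PF_\infty$ the cut-off is $0.1$.

## 4 Appendix

Part (1) of the following lemma is the classical criterion of [11, ch. 2]. We include the argument because part (2) requires it.

**Lemma 1** *Let $u\in C^{2m-2}(\mathbf R)$. The kernel $u(x-y)$ has nonnegative minors up to order $m$ in each of the following cases.*

*(1) $H_q(u)>0$ on $\mathbf R$ for all $q\le m$.*

*(2) For some $t>0$, $H_q(u)>0$ on $[t/2,\infty)$ for all $q\le m$, and $u$ agrees on $(-\infty,t]$ with the density $g_0$ of a sum of $2m$ independent exponential variables.*

**Proof of lemma 1:** Fix a bounded interval and a grid in it of mesh $\omega$. Put $a_l=u(l\omega)$. The minors of $(a_{i-j})$ with consecutive rows and columns are $T_q(l)=\det(a_{l+i-j})_{0\le i,j<q}$. By Fekete's criterion [11, ch. 2], their positivity for $q\le m$ implies that of all minors up to order $m$. Differencing rows and columns shows that $\omega^{-q(q-1)}T_q(l)-H_q(u)(l\omega)\to0$ uniformly as $\omega\to0$. Part (1) follows by continuity.

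In case (2), the theorem of [16] says that $\det(g_0(x_i-y_j))>0$ for increasing sequences of length at most $2m$ with $x_i>y_i$ for all $i$. Together with the preceding argument this gives $T_q(l)>0$ for all relevant $l\ge1$ when $\omega$ is small.

Now replace the zeros $a_0,a_{-1},\dots$ successively by small positive numbers. When $a_l$ is replaced, $T_q(l)$ becomes $a_l^q>0$, and the minors treated earlier stay positive by continuity. After finitely many steps Fekete's criterion applies to an arbitrarily small perturbation of the matrix. □

**Proof of proposition 1:** Write $\Psi=1/M_g=\sum\psi_is^i$ and $(m)_i=m!/(m-i)!$. The polynomial

$$\Psi(D)x^m=\sum_{i\le m}\psi_i(m)_ix^{m-i}=\prod_{l=1}^m(x-x_l)$$

has only real zeros, by the following argument of [15]. If $X$ has density $g$ and $Q$ is a polynomial, then $E\,(\Psi(D)Q)(x+X)=Q(x)$. So if $Q$ has degree $m$ and $m$ sign changes, then $\Psi(D)Q$ cannot have fewer. Now let $Q\to x^m$.

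Up to normalization, the cumulants of $g$ are the finite free cumulants of this polynomial in the sense of [3]. We bound its zeros first, and then its cumulants.

Let $J(s)=\sum_{i\le m}\psi_i(m)_is^i=\prod(1-x_ls)$. Let a superscript $0$ refer to $g=\varphi$. The $x_l^0$ are the zeros of the Hermite polynomial $e^{-D^2/2}x^m$, so $|x_l^0|\le2\sqrt m$. Cauchy's estimate gives $|\psi_i-\psi_i^0|=O(n^{-\eta})$ uniformly in $i$, and $|\psi_i|,|\psi_i^0|\le2$. On $|s|\le1/(4m)$, both $J$ and $J^0$ are therefore within $2/3$ of one, and $\log J-\log J^0=O(n^{-\eta})$.

Take $\ell=2\lceil(\log m)^2\rceil$. Comparing the coefficients of $s^\ell$ yields

$$\Big|\sum_lx_l^\ell-\sum_l(x_l^0)^\ell\Big|=O\big(\ell(4m)^\ell n^{-\eta}\big)\to0.$$

The $x_l$ are real, $\ell$ is even and $m^{1/\ell}\to1$. Hence $\max_l|x_l|\le2.5\sqrt m$ for large $n$.

With $e_i$ the elementary symmetric functions, the Taylor section of $\Psi$ is

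$$\Psi_m(s)=\sum_{i\le m}\psi_is^i=\sum_{i\le m}\frac{(-s)^i}{(m)_i}\,e_i(x_1,\dots,x_m).$$

The Grace–Walsh–Szegő theorem [14, §3.4] states that a symmetric multiaffine polynomial, evaluated at points of a closed disc, takes the same value at $(\xi,\dots,\xi)$ for some $\xi$ in that disc. Thus for each $|s|\le\sqrt m/10$,

$$\Psi_m(s)=\sum_{i\le m}z^i/i!\qquad\text{for some }z=-s\xi\text{ with }|z|\le m/4.$$

This sum is not zero, since it differs from $e^z$ by at most $\frac13(m/4)^m/m!\le(e/4)^m<e^{-m/4}$.

So $\Psi_m$ has at most $m$ zeros, all of modulus above $\sqrt m/10$. The series $-\log\Psi_m$ and $s^2/2+\log N$ agree through order $m$. Hence $|c_j|\le m(10/\sqrt m)^j$ for $3\le j\le m$. Also $c_j=O(n^{-\eta})$ uniformly in $j$, by Cauchy's estimate. Use the latter bound for $j\le\ell$ and the former for $j>\ell$. The sum in the proposition is then at most

$$O(\ell m^{\ell/2}n^{-\eta})+11m(10/11)^\ell\to0.\qquad\square$$

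The proofs of power begin with the same reduction. Let $F_n$ be the distribution function of $f_n$. By (3), $d(\hat F,F_n)\le\sqrt{2L/n}$ with probability at least $1-2/n$. To show that $P_{f_n}(\hat k_m>k)\to1$, it thus suffices to rule out, for all large $n$, an $\tilde f\in\mathcal M_{k,m}$ with

$$d(\tilde F,F_n)\le\epsilon_n:=3\sqrt{L/n}. \tag{8}$$

Note that (8) implies

$$|\tilde F-F_n|\le2\epsilon_n\sqrt{\min(F_n,\bar F_n)}+\epsilon_n^2. \tag{9}$$

**Proof of theorem 2:** For parts (1) and (2), suppose that $\tilde f=\tilde g\star\tilde\mu\in\mathcal M_{k,m}$ satisfies (8) along a subsequence. We pass to further subsequences without comment.

As $\tilde f\to f^0$ weakly, both factors are tight after suitable opposite shifts, and we may assume that they converge weakly to $g_\infty$ and $\mu_\infty$. The limit $g_\infty$ is log-concave and is not a point mass, so it has a density. Weak convergence of log-concave laws entails convergence of the means, so we may take $\tilde g$ and $g_\infty$ to have mean zero. By (A), $\mu_\infty$ has exactly $k$ atoms. Hence the atoms and weights of $\tilde\mu$ converge, and for some constant $C$

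$$\tilde G(x-C)\le\tilde F(x)\le\tilde G(x+C). \tag{10}$$

*Part (1).* For $v>0$ we have $\bar F_n(vb+O(1))=n^{-I(v)+o(1)}$, where

$$I(v)=\min\big(v^2,\ \beta+((v-\sqrt r)^+)^2\big).$$

The two branches cross at a single point $v^*>0$, where the slope of $I$ jumps downward. Moreover $v^*<1$ if and only if $r>\rho(\beta)$.

Where $I(v)<1$, (8) and (10) give $1-\tilde G(vb)=n^{-I(v)+o(1)}$. Since $1-\tilde G$ is log-concave, $I$ must be convex on $\{I<1\}$. This set contains a neighborhood of $v^*$, a contradiction.

*Part (2).* By part (1) we may assume $r\le\rho(\beta)$. Then $\beta<3/4$ and $\beta-1/2<r<1/4$. As the classes are nested, we may take $m=\lceil\kappa L\rceil$ with $\kappa=33re^{\beta/r}$.

*Step 1.* Put $N(s)=e^{-s^2/2}M_{\tilde g}(s)$. We claim that, uniformly on $|s|\le t$,

$$\big|N(s)M_{\tilde\mu}(s)-(1-p)M_\mu(s)-pe^{ts}\big|\le n^{-1/2+o(1)}e^{|s|^2/2}. \tag{11}$$

Since $v^*\ge1$, we have $\min(F_n,\bar F_n)(x)\le n^{o(1)}e^{-x^2/2}$ on $[-b,b]$. So (9) gives $|\tilde F-F_n|\le n^{-1/2+o(1)}e^{-x^2/4}$ there.

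In particular the tails of $\tilde F$ at $\pm b$ are at most $n^{-1+o(1)}$. Both $\tilde G$ and $1-\tilde G$ are log-concave and bounded away from zero at the origin. By (10), the tails of $\tilde F$ are therefore at most $\exp(-(1-o(1))b|x|/2)$ for all $|x|\ge b$. The same bound holds for $F_n$, because $b-t>b/2$.

Let $\sigma=\operatorname{Re}s$. As $|\sigma|\le\sqrt r\,b$ with $\sqrt r<1/2$, integration by parts gives

$$|M_{\tilde f}(s)-M_{f_n}(s)|\le|s|\int e^{\sigma x}|\tilde F-F_n|\,dx\le n^{-1/2+o(1)}e^{\sigma^2}+n^{-1+o(1)}e^{|\sigma|b}.$$

Now use $|\sigma|b\le\sigma^2+L/2$ and multiply by $|e^{-s^2/2}|$ to obtain (11).

*Step 2.* We verify the hypothesis of proposition 1 with $\eta=\min(\beta,1/2)/2$.

The densities $\tilde g\star\varphi\in PF_m$ converge pointwise, so $g_\infty\star\varphi\in PF_\infty$. As in the identifiability problem of [4], consider the identity $M_{\mu_\infty}=e^{s^2/2}M_\mu/M_{g_\infty}$. Its left side has no real zeros. Hence the product in (2) for $g_\infty\star\varphi$ is empty, and $g_\infty$ is a centered normal density. Comparing growth on the real axis gives $g_\infty=\varphi$ and $\mu_\infty=\mu$.

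Let $\Delta_n\to0$ be the largest difference between corresponding atoms or weights of $\tilde\mu$ and $\mu$. By (11), on each fixed disc

$$(N-1)M_{\tilde\mu}=M_\mu-M_{\tilde\mu}+O(n^{-\eta}). \tag{12}$$

Suppose that $n^\eta\Delta_n\to\infty$. Then along a subsequence

$$(M_{\tilde\mu}-M_\mu)/\Delta_n\to V(s)=\sum_i(a_i+a_i's)e^{\tau_is}\not\equiv0.$$

By (12), $(N-1)/\Delta_n\to-V/M_\mu$ uniformly on every circle free of zeros of $M_\mu$. By the maximum principle $V/M_\mu$ is entire. It vanishes to second order at zero, since $N(0)=1$ and $N'(0)=0$.

As an entire quotient of functions of exponential type, $V/M_\mu$ is of exponential type. It is $O(1+|s|)$ outside a vertical strip, because there one term of $M_\mu$ dominates. By the Phragmén–Lindelöf principle the same bound holds in the strip. So $V/M_\mu$ is affine, hence zero, a contradiction.

Thus $\Delta_n=O(n^{-\eta})$. Apply (12) on a circle of radius above one that is free of zeros of $M_\mu$. This gives $N=1+O(n^{-\eta})$ on the unit disc.

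*Step 3.* Let $j=\lfloor t^2\rfloor\le m$, and let $A$ be the coefficient of $s^j$ in $NM_{\tilde\mu}$. Cauchy's estimate applied to (11) on $|s|=t$ gives

$$At^j=\frac{pt^{2j}}{j!}+O\Big(\frac{(|\tau_1|t)^j}{j!}\Big)+O(n^{r-1/2+o(1)})=n^{2r-\beta+o(1)}.$$

Here the middle term is smaller than every power of $n$, and the last is negligible because $r>\beta-1/2$.

On the other hand, $A$ is also the coefficient of $s^j$ in $M_{\tilde\mu}(s)\exp(\sum_{i\le m}c_is^i)$. By proposition 1 this function has modulus at most $e^{O(\sqrt m)}=n^{o(1)}$ on $|s|=\sqrt m/11$. Therefore

$$|A|t^j\le n^{o(1)}(11t/\sqrt m)^j=n^{r\log(242r/\kappa)+o(1)}.$$

The two estimates force $\kappa\le242e^{-2}re^{\beta/r}$. This is false, as $242e^{-2}<33$.

*Part (3).* Here $\beta>1/2$ and $r<\rho(\beta)$, so $\theta=\beta+r-2\sqrt r>0$. Write $f_n=f^0+e_1+e_2$ with $e_2=p\varphi(\cdot-t)1_{(b,\infty)}$. Then $\int|e_2|\le n^{-1-\theta}$, and

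$$\int e_1^2/f^0=O\big(p^2+p^2e^{t^2}\Phi(b-2t)\big),$$

where $\Phi$ is the normal distribution function. The last term is at most $n^{2r-2\beta}=o(1/n)$ if $r\le1/4$, and at most $n^{-1-2\theta}$ if $r>1/4$. Now apply (5) to the pair $f_n,f^0$. □

For the remaining proofs fix $h>0$. Let $f_h=\varphi_h\star f_n$, with tail function $\bar F_h$, and put

$$\sigma_n(x)=\sqrt{\big(f_h(x)+\bar F_h(x)+1/n\big)/n}.$$

**Lemma 2** *Let $Q=Q_n$ be monic real polynomials of fixed degree whose coefficients have modulus at most $n^{o(1)}$. Let $x=x_n$ satisfy $|Q(D)f_h(x)|\ge n^\eta\sigma_n(x)$ for some $\eta>0$.*

*(1) For large $n$, $Q(D)(\varphi_h\star d\tilde F)(x)$ has the sign of $Q(D)f_h(x)$ for every distribution $\tilde F$ satisfying (8).*

*(2) If $Q(D)=D+c$, then with probability tending to one $\hat s_{h,c}(x)$ has this sign and lies outside the band (7).*

**Proof of lemma 2:** Let $K=Q(D)\varphi_h$. By (9) and the Cauchy–Schwarz inequality, the two quantities in (1) differ by at most

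$$\big(|K'|\star|\tilde F-F_n|\big)(x)\le\Big(\int K'^2/\varphi_h\Big)^{1/2}\Big(2\epsilon_n\sqrt{\bar F_h(x)}+\epsilon_n^2\Big)\le n^{o(1)}\sigma_n(x).$$

For (2), $K^2\le n^{o(1)}\varphi_h$, so $(D+c)\hat f_h(x)$ has standard deviation at most $n^{o(1)}\sigma_n(x)$. By Markov's inequality, $\hat f_h(x)\le Lf_h(x)$ with probability tending to one, and then the band has width at most $n^{o(1)}\sigma_n(x)$. The prefactor in (7) is $n^{o(1)}$. □

If $\tilde f\in PF_m$ and $\deg Q\le m-1$, then $Q(D)(\varphi_h\star\tilde f)$ has at most $\deg Q$ sign changes, as this is true of $Q(D)\varphi_h$. Also $(D+c)(\varphi_h\star\tilde f)$ has no upcrossing, by log-concavity. So (8) is ruled out for $k=1$ by any sign pattern that violates one of these properties at points satisfying lemma 2.

**Proof of theorem 3:** *Lower bound.* Suppose first that $r<(2\beta-1)/\lambda_1$. By (2), $g$ has the exponential density of rate $\lambda_1$ as a convolution factor. For that factor, the $\chi^2$-divergence of the mixture from the single component is $p^2(e^{\lambda_1t}-1)=o(1/n)$. Convolution does not increase it.

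Suppose next that $r<\beta/\lambda_m$, so that $m<\infty$. We show that $f_n$ itself is in $PF_m$ for large $n$. Write $g=g_0\star g_1$, where $g_1\in PF_\infty$ and $g_0$ is the convolution of the exponential densities with rates $\lambda_1,\dots,\lambda_{2m}$. Then $g_0\in C^{2m-2}(\mathbf R)$, and $g_0(x)=\sum_{j\le2m}d_je^{-\lambda_jx}$ for $x\ge0$, with all $d_j\ne0$. It suffices to treat $u=g_0+\frac p{1-p}g_0(\cdot-t)$.

Put $P_i(s)=\prod_{l\le i}(s+\lambda_l)$. By row operations, $H_q(u)(x)$ is a positive multiple of

$$\det\big(e^{\lambda_{i+1}x}P_i(D)(-D)^ju(x)\big)_{0\le i,j<q}.$$

The shifted term contributes $O(pe^{\lambda_mt})=o(1)$ to each entry, uniformly in $x$. The contribution of $g_0$ tends to $d_{i+1}P_i(-\lambda_{i+1})\lambda_{i+1}^j$, uniformly on $x\ge t/2$. The limiting determinant is a nonzero multiple of a Vandermonde determinant, and it is positive because $H_q(g_0)\ge0$. So lemma 1(2) applies.

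*Upper bound.* Let $r>\rho_m(\beta)$, and let $a$ be the number of $j$ with $\lambda_jr\le\beta$. Then $a$ is finite and $a\le m-1$. Fix $h\le h_0$ and put $\gamma=\varphi_h\star g$. By (2), $|1/M_g(s)|$ increases with $|\operatorname{Im}s|$. We may thus shift the contour in the inversion formula, which gives

$$\gamma(x)=\sum_{j\le a}\gamma_je^{-\lambda_jx}+O(e^{-\lambda_{a+1}x}),\qquad x\ge0, \tag{13}$$

with all $\gamma_j\ne0$, and likewise for each derivative.

If $a=0$, take $Q(D)=D$ and fix $x,y$ with $\gamma'(x)<0<\gamma'(y)$. Then $f_h'(x)\to\gamma'(x)$ and $f_h'(t+y)\sim p\gamma'(y)$, while $\sigma_n(t+y)=O(\sqrt{p/n})$. This is an upcrossing to which lemma 2 applies.

Let $a\ge1$, and put $A_j=(1-p)n^{\beta-\lambda_jr}$ for $j\le a$. Then $A_j/(1+A_j)\to\vartheta_j\in\{1/2,1\}$. Given constants $z_1,\dots,z_a\in[-1,1]$, let $R_n$ be the polynomial of degree below $a$ with

$$R_n(-\lambda_j)=\frac{z_j}{\gamma_j(1+A_j)},\qquad j\le a.$$

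Let $R=\lim R_n$ and $Q=P_a+R_n$. By (13), for each fixed $y$,

$$p^{-1}Q(D)f_h(t+y)\to W(y):=(P_a+R)(D)\gamma(y)+\sum_{j\le a}\vartheta_jz_je^{-\lambda_jy}.$$

The function $W$ has three properties.

* If $z_a<0$, then $W(y)\to-\infty$ as $y\to-\infty$.
* If the $z_j$ are small, then $W(0)>0$. Indeed, by (2), $P_a(D)\gamma$ is a positive multiple of a density with a normal convolution factor.
* For $y\ge0$, (13) gives $W(y)=\sum_jz_je^{-\lambda_jy}+O(e^{-\lambda_{a+1}y})$, uniformly in the $z_j$.

Choose $V(y)=\sum_{j\le a}v_je^{-\lambda_jy}$ with $V(i)=(-1)^i$ for $i=1,\dots,a$. A nonzero sum of $l$ exponentials has at most $l-1$ real zeros. Hence $V$ exists, $v_a\neq0$, and $V<0$ on $(-\infty,1]$. It follows that $v_a<0$.

Fix $\bar\lambda\in(\lambda_a,\lambda_{a+1})$ and set $z_j=v_je^{(\lambda_j-\bar\lambda)Y}$, with $Y$ a large constant. The $z_j$ are then small, and

$$W(Y+i)=(-1)^ie^{-\bar\lambda Y}+O(e^{-\lambda_{a+1}Y}).$$

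So $W$ has the signs $-,+,-,\dots$ at $a+2$ fixed points: one far to the left, then $0,Y+1,\dots,Y+a$.

At the corresponding points $t+y$ we have $|Q(D)f_h|\asymp n^{-\beta}$ and $\sigma_n=O(n^{-(1+\lambda_1r)/2})$. Lemma 2 applies because $\lambda_1r>2\beta-1$. There are $a+1>\deg Q$ sign changes, which rules out (8). □

**Proof of theorem 4:** *Part (1).* In model (6) with $r>\rho_2(\beta)$ we have $a\le1$ in the preceding proof. It thus provides an upcrossing to which lemma 2(2) applies.

In model (4), choose $h\le h_0$ so small that $r'=r/(1+h^2)>\rho(\beta)$. Let $\varsigma=\sqrt{1+h^2}$, and define $I$ and $v^*$ with $r'$ in place of $r$. Take $v_1$ slightly below $v^*$ and $v_2$ slightly above $\max(v^*,\sqrt{r'})$. Then $I(v_i)<1$ and $v_2-\sqrt{r'}<v_1$.

At $x_i=v_i\varsigma b$, both $f_h$ and $\bar F_h$ equal $n^{-I(v_i)+o(1)}$. The main component dominates $f_h$ at $x_1$, and the rare one at $x_2$, each by a power of $n$. Hence

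$$(\log f_h)'(x_1)=-v_1b/\varsigma+o(1),\qquad(\log f_h)'(x_2)=-(v_2-\sqrt{r'})b/\varsigma+o(1).$$

Take $c=vb/\varsigma$ with $v_2-\sqrt{r'}<v<v_1$. Then $(D+c)f_h$ is negative at $x_1$ and positive at $x_2$, and lemma 2 applies at both points.

*Part (2).* The function $(D+c)f_n$ is positive near $-\infty$ and negative near $+\infty$, and remains so after convolution with $\varphi_h$. This convolution adds no sign changes, and therefore no upcrossings. So it suffices to bound the upcrossings of the level $-c$ by $(\log f_n)'$.

Regard the mixing distribution as a prior on the location. Then $(\log f_n)''=S-1$, where $S(x)$ is the posterior variance, so upcrossings occur only where $S\ge1$. Let $\pi(x)$ be the posterior probability of the rare component. Let $e_0(x)$ and $S_0(x)$ be the posterior mean and variance under $\mu$, and put $T=t-e_0$. Then

$$S=(1-\pi)S_0+\pi(1-\pi)T^2,\qquad\pi'=\pi(1-\pi)T>0.$$

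The functions $e_0$, $S_0=e_0'$ and $S_0'$ are bounded, and $S_0\le1/2$ outside some interval $[-C,C]$.

Since $r<\beta$, there is an $\eta>0$ such that $\pi\le n^{-\eta}$ for $x\le(1+\eta)t$ and large $n$. Hence

$$\{S\ge1\}\subset[-C,C]\cup[(1+\eta)t,\infty).$$

On the first interval $(\log f_n)'$ is uniformly bounded, and on the second it is at most $-\eta t$. For large $n$, a given level can thus be upcrossed in only one of them.

Consider a point of the second interval where $S=1$. There $\pi(1-\pi)T^2\in[1/2,1]$, so $\pi$ is close to zero or one, and

$$S'=(1-2\pi)\pi(1-\pi)T^3+O(1)$$

has the sign of $1-2\pi$. As $\pi$ increases, the part of $\{S\ge1\}$ in the second interval is connected. It contains at most $1\le k-1$ upcrossings.

Finally, suppose that $(D+c_n)f_n$ has $k$ upcrossings in $[-C,C]$ for infinitely many $n$. The $c_n$ are bounded, so we may assume $c_n\to c$. Choose $C'>C$ such that $(D+c)f^0$ is positive at $-C'$ and negative at $C'$. Then $(D+c_n)f_n$ eventually has at least $2k+1$ zeros in $[-C',C']$. By Hurwitz' theorem so has $(D+c)f^0$, counting multiplicities. But this function equals $\varphi(x)\sum_{i\le k}(a_i+a_i'x)e^{\tau_ix}$ with all $a_i'\ne0$, and so has at most $2k-1$ real zeros. □
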